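# SHORT PROOFS FOR FORMULATIONS OF LOT SIZING WITH SERVICE LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the principal results of Gade and Küçükyavuz on single-item uncapacitated lot sizing with backlog in at most $\kappa$ of $n$ periods. For nonnegative costs, a shortest path tree argument yields their $\mathcal O(n^2\kappa)$ algorithm ($\kappa\ge1$) and their exact linear program. For the relaxation without the service constraint, one exchange on two coordinates replaces their long proof that three facility location formulations have the same projection. As in their proof, stocks and backlogs are linked to the assignment variables by inequalities. The same exchange shows that the shortest path formulation has this projection too, as they conjectured. Consequently, the facility location linear program is exact for the relaxation when demands are positive and unit holding and backlog costs are nonnegative.

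**Keywords:** lot sizing, service levels, extended formulation, facility location, exchange argument

## 1. Introduction

A Type-I service contract allows a supplier to be behind on deliveries in at most $\kappa$ of $n$ periods. Gade and Küçükyavuz [6] add this restriction to deterministic uncapacitated lot sizing and call the single-item problem LS-SL-I. Removing the restriction, but keeping the setup variables for stocks and backlogs, gives a relaxation called ULSBW. Their paper has two principal results.

The first is that LS-SL-I with nonnegative costs is solved in $\mathcal O(n^2\kappa)$ time by a shortest path computation, and is also solved by the associated linear program SP-SL [6, Proposition 2 and Theorem 3]. Their proof starts from a description of the extreme points of the convex hull of solutions. We keep their network and obtain the required structure directly from a shortest path tree. This argument also accommodates zero demands.

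The second result is much harder in [6], and it is where most of our simplification lies. The facility location formulation FL of ULSBW can be strengthened by two families of monotonicity inequalities. Adding both gives the shortest path formulation SPR. Proposition 6 of [6] states that adding either family alone does not change the projection onto the original variables. Its proof fills an appendix with three different perturbations of the assignment matrix, each checked against every type of constraint. The statement for both families together is left as a conjecture. We prove the proposition and the conjecture at once. We use the stock and backlog constraints in the inequality form that the appendix of [6] uses. Example 1 shows that this is necessary.

The perturbations in [6] are complicated because they must preserve every production quantity. We compare the projections through their valid inequalities, so production quantities receive prices and need not be preserved. For fixed setups, each demand then has its own linear program, in which the size of the demand plays no role. It remains only to compare the programs of two consecutive periods, and these differ in one constraint and one cost coefficient.

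### 1.1. Related Literature

Regeneration intervals and the tree structure of optimal plans with backlogging are due to Zangwill [13]. Eppen and Martin [4] turn shortest path recursions for lot sizing into extended formulations. Section 2.1 is a direct treatment of these ideas on the network of [6].

The facility location formulation originates with Krarup and Bilde [9]. Pochet and Wolsey [10] show that it solves the problem with backlogging when stocks and backlogs have no setups. Bárány, Edmonds and Wolsey [2] prove integrality results for monotone systems on trees. The general plan of reducing to a monotone assignment comes from this line of work, and the change of variables in Corollary 6 is that of [10].

Van Vyve and Ortega [11] treat stock setups without backlogging; see also [5]. Their exchange technique is the one extended in [6], which is the closest work to ours and contains the only earlier proof of its Proposition 6 that we know. Our argument is also an exchange, but it is applied after the demands have been decoupled. We know of no earlier proof of the conjecture.

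In related settings, Goemans [7] describes arborescence polytopes of series-parallel graphs, and Wolsey [12] gives a tight shortest path formulation with stock bounds, stock fixed costs and backlogging. Gruson, Cordeau and Jans [8] study service constraints in deterministic lot sizing, and Brahimi et al. [3] survey single-item models.

### 1.2. Outline

Section 2 states the model. Section 2.1 treats the algorithm and SP-SL, and Section 2.2 treats the projections. Section 3 concludes.

We use two textbook facts about networks [1]. First, a nonnegative flow is a sum of flows on cycles and on simple paths from supply nodes to demand nodes. Second, when arc lengths are nonnegative, the nodes reachable from a root are spanned by a directed tree of shortest paths.

## 2. Type-I Service Levels

Write $[i,l]=\{i,\dots,l\}$. Let $d_t\ge0$ be the demand in period $t$, and let $d_{il}=\sum_{t=i}^l d_t$, with empty sums equal to zero. Production $y_t$ and its setup $x_t$ are indexed by $t\in[1,n]$. Stock $s_t$, backlog $r_t$ and their respective setups $w_t,u_t$ are indexed by $t\in[1,n-1]$. We put $s_0=r_0=s_n=r_n=0$ and $\mathbf x=(x,y,w,s,u,r)$.

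For nonnegative cost vectors $f,a,c,h$ and $\kappa\in[0,n-1]$, problem LS-SL-I is

$$\min\ f\cdot x+a\cdot w+c\cdot y+h\cdot s \tag{1}$$

subject to

$$s_{t-1}+y_t-r_{t-1}=d_t+s_t-r_t\qquad\text{for all }t, \tag{2}$$

$$0\le y_t\le d_{1n}x_t,\quad 0\le s_t\le d_{t+1,n}w_t,\quad 0\le r_t\le d_{1t}u_t\qquad\text{for all }t, \tag{3}$$

$$x,w,u\ \text{binary}, \tag{4}$$

$$\sum_t u_t\le\kappa. \tag{5}$$

Equations (2) describe a flow from a source $0$ to the nodes $1,\dots,n$. The arcs $(0,t)$, $(t,t+1)$ and $(t+1,t)$ carry $y_t$, $s_t$ and $r_t$, at unit costs $c_t$, $h_t$ and $0$.

### 2.1. Solution Algorithm

For $i\le k\le l$, *serving $[i,l]$ from $k$* means setting $x_k=1$, $y_k=d_{il}$, and

$$u_t=1,\quad r_t=d_{it}\qquad (i\le t<k), \tag{6}$$

$$w_t=1,\quad s_t=d_{t+1,l}\qquad (k\le t<l). \tag{7}$$

An *interval plan* serves, in this way, disjoint intervals that cover all periods of positive demand. Its remaining variables are zero. Every interval plan satisfies (2)–(4).

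**Proposition 1.** *For every solution of (2)–(4) there is an interval plan that costs no more and uses no additional setup.*

*Proof.* Keep the arcs whose setup is 1, with unit costs as lengths, and take a shortest path tree from node $0$. It reaches every period of positive demand. By flow decomposition, sending each demand along its tree path costs no more than the given flow. Deleting node $0$ splits the tree into connected pieces of the path $1,\dots,n$. Each piece is therefore an interval, directed away from its one node that was joined to $0$. The tree flow, with setups on the tree arcs, is the required plan. □

We now describe the acyclic network $H$ of [6]. Its nodes are $(i,j)$, $(i',j)$ and $(i'',j)$, for $i\in[1,n]$ and $\max\{0,\kappa-i+1\}\le j\le\kappa$. The counter $j$ is the number of backlog periods still available. The source is $(1,\kappa)$, and all symbols $(n+1,j)$ denote a single sink.

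Each arc $\alpha$ has a label $L_\alpha$, which is a vector in $\mathbf x$-space. Its length is the cost (1) of that label.

| Arc | Range | Entries of the label (all others are zero) |
|---|---|---|
| $(i,j)\to(k',j-k+i)$ | $i\le k\le\min\{n,i+j\}$ | $y_k=d_{i,k-1}$ and (6) |
| $(k',j)\to(k'',j)$ | $1\le k\le n$ | $x_k=1,\ y_k=d_k$ |
| $(k'',j)\to(l+1,j)$ | $k\le l\le n$ | $y_k=d_{k+1,l}$ and (7) |

If $d_i=0$, we also add arcs $(i,j)\to(i+1,j)$ with label zero.

Three consecutive arcs of the tabulated types serve $[i,l]$ from $k$. They reduce the counter by $k-i$, which is the number of backlog setups used. Hence:

$$\text{the label sums of source–sink paths are exactly the interval plans satisfying (5).} \tag{8}$$

**Proposition 2.** *With nonnegative costs and demands, LS-SL-I can be solved in $\mathcal O(n^2\kappa)$ time for $\kappa\ge1$, and in $\mathcal O(n^2)$ time for $\kappa=0$.*

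*Proof.* The replacement in Proposition 1 preserves (5). By (8), a shortest path in $H$ therefore gives an optimal plan. The network is acyclic and has $\mathcal O(n^2(\kappa+1))$ arcs, so it suffices to obtain each length in constant time. The three types of arc have lengths $c_kd_{i,k-1}$, $f_k+c_kd_k$ and $\ell_{kl}$, where

$$\ell_{kk}=0,\qquad \ell_{k,l+1}=\ell_{kl}+a_l+(c_k+h_k+\dots+h_l)\,d_{l+1}.$$

Each evaluation takes constant time once the partial sums of $d$ and $h$ are known. □

The linear program SP-SL minimizes (1) over the pairs $(\mathbf x,\phi)$ in which $\phi\ge0$ is a unit source–sink flow in $H$ and

$$(y,s,r)=(\bar y,\bar s,\bar r),\qquad (\bar x,\bar w,\bar u)\le(x,w,u)\le\mathbf 1,\qquad\text{where }\bar{\mathbf x}=\sum_\alpha\phi_\alpha L_\alpha. \tag{9}$$

For positive demands, this is system (11)–(24) of [6] in vector notation, with the variables of absent arcs omitted.

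**Theorem 3.** *With nonnegative costs and demands, SP-SL and LS-SL-I have the same optimal value. Every vertex of SP-SL has binary $\phi,x,w,u$. Replacing $u$ by $\bar u$ in an optimal vertex gives an optimal solution of LS-SL-I.*

*Proof.* Let $(\mathbf x,\phi)$ be feasible. Since $H$ is acyclic, $\phi$ is the expected incidence vector of a random source–sink path. The plan of this path has expectation $\bar{\mathbf x}$. Write each setup coordinate of $\mathbf x$ as $\xi=\bar\xi+\theta_\xi(1-\bar\xi)$, with $0\le\theta_\xi\le1$. Independently of the path, raise that setup to 1 with probability $\theta_\xi$.

Every outcome is feasible for SP-SL, and the expectation is $(\mathbf x,\phi)$. So every vertex consists of a path and its plan, possibly with extra setups equal to 1. By (8), resetting $u$ to $\bar u$ gives a solution of LS-SL-I, and the cost is unchanged. Conversely, Proposition 1 and (8) show that some optimal solution of LS-SL-I comes from a path, and is thus feasible for SP-SL. □

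### 2.2. A Relaxation: Setups for Stocks and Backlogs without the Service Constraint

Let $X^{ULSBW}$ be the set defined by (2)–(4). For $v\in\mathbb R^n$, denote the partial sums by $v(t)=v_1+\dots+v_t$. Let $z_{ij}$ be the fraction of demand $j$ produced in period $i$, and let $z^j$ be column $j$ of the matrix $z$.

Given possibly fractional setups $\mathbf 0\le(x,w,u)\le\mathbf 1$, the admissible ways to supply period $j$ form the polytope

$$Z_j=\bigl\{v:\ \mathbf 0\le v\le x,\ \ v(n)=1,\ \ v(t)\le w_t\ \ (1\le t<j),\ \ v(t)\ge1-u_t\ \ (j\le t<n)\bigr\}.$$

The set $X^{FL}$ consists of the pairs $(\mathbf x,z)$ such that $\mathbf 0\le(x,w,u)\le\mathbf 1$, $z^j\in Z_j$ for all $j$, and

$$y=\sum_j d_jz^j,\qquad s_t\ge\sum_{j>t}d_j\,z^j(t),\qquad r_t\ge\sum_{j\le t}d_j\bigl(1-z^j(t)\bigr)\qquad(1\le t<n). \tag{10}$$

The monotonicity inequalities are

$$z_{i1}\le z_{i2}\le\dots\le z_{ii}\qquad (i\in[1,n]), \tag{11}$$

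$$z_{ii}\ge z_{i,i+1}\ge\dots\ge z_{in}\qquad (i\in[1,n]). \tag{12}$$

Adding (11), (12), or both to $X^{FL}$ gives $X^{FL^\le}$, $X^{FL^\ge}$, or $X^{SPR}$, respectively. In [6], SPR lists only the setup constraints

$$x_t\ge z_{tt},\qquad w_t\ge z^{t+1}(t),\qquad u_t\ge1-z^t(t). \tag{13}$$

These are among the constraints of the sets $Z_j$, and under (11)–(12) they imply the other setup constraints. So the two descriptions agree.

The stock and backlog relations in (10) are displayed as equations in [6, (35)–(36)], but are treated as inequalities in the proof of Proposition 6 there; see (A.14) and the lines after it. With equations, that proposition would fail.

**Example 1.** Take $n=2$, $d=(1,1)$, all setups equal to 1, $y=(1,1)$ and $s_1=r_1=1$. With equations in (10), the only feasible matrix has $z_{12}=z_{21}=1$ and $z_{11}=z_{22}=0$. It violates both (11) and (12).

Now let $c$ be an arbitrary vector of production prices, and let $h,g\ge\mathbf 0$ be prices for stock and backlog. The cost of supplying one unit to period $j$ according to $v$ is

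$$C_j(v)=c\cdot v+\sum_{t=1}^{j-1}h_t\,v(t)+\sum_{t=j}^{n-1}g_t\bigl(1-v(t)\bigr).$$

The next proposition says that independent optimal choices for the $n$ periods are already monotone, provided ties are broken by norm.

**Proposition 4.** *Suppose that every $Z_j$ is nonempty. For each $j$, let $z^j$ have least Euclidean norm among the minimizers of $C_j$ over $Z_j$. Then $z$ satisfies (11) and (12).*

*Proof.* Reversing time interchanges $(w,h)$ with $(u,g)$ and (11) with (12), so it suffices to prove (12). Suppose that $z_{ij}<z_{i,j+1}$ for some $i\le j<n$. Put $p=z^j$, $q=z^{j+1}$ and $\delta=q-p$. Then $\delta_i>0$ and $\delta(0)=\delta(n)=0$. Choose an index $k$ with $\delta_k<0$ as follows.

- If $\delta(i)>0$, take the first such index after $i$. Then $\delta(t)>0$ for $i\le t<k$.
- Otherwise $\delta(i-1)<0$, and we take the last such index before $i$. Then $\delta(t)<0$ for $k\le t<i$.

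Let $\eta=\varepsilon(e_i-e_k)$, where $e_i,e_k$ are unit vectors and $\varepsilon>0$ is small. By the choice of $k$, every nonzero entry or partial sum of $\eta$ has the same strict sign as the corresponding one of $\delta$. Hence every entry and partial sum of $p+\eta$ and of $q-\eta$ lies between the corresponding values for $p$ and $q$. Both new vectors therefore satisfy all constraints common to $Z_j$ and $Z_{j+1}$.

The only other constraints are $v(j)\ge1-u_j$ in $Z_j$ and $v(j)\le w_j$ in $Z_{j+1}$. Since $i\le j$, we have $\eta(j)\ge0$. Thus $p+\eta\in Z_j$ and $q-\eta\in Z_{j+1}$.

Next, $C_{j+1}(v)-C_j(v)=(h_j+g_j)\,v(j)-g_j$. It follows that

$$C_j(p+\eta)+C_{j+1}(q-\eta)=C_j(p)+C_{j+1}(q)-(h_j+g_j)\,\eta(j)\le C_j(p)+C_{j+1}(q).$$

So $p+\eta$ and $q-\eta$ are again minimizers. But for small $\varepsilon$,

$$\|p+\eta\|^2+\|q-\eta\|^2=\|p\|^2+\|q\|^2-2\varepsilon(\delta_i-\delta_k)+4\varepsilon^2<\|p\|^2+\|q\|^2,$$

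which contradicts the choice of $p$ or of $q$. □

**Theorem 5.** *For nonnegative demands, and with the linking inequalities (10),*

$$\operatorname{proj}_{\mathbf x}(X^{FL})=\operatorname{proj}_{\mathbf x}(X^{FL^\ge})=\operatorname{proj}_{\mathbf x}(X^{FL^\le})=\operatorname{proj}_{\mathbf x}(X^{SPR}).$$

*Proof.* Both $X^{FL^\ge}$ and $X^{FL^\le}$ lie between $X^{SPR}$ and $X^{FL}$. It therefore suffices to take $(\mathbf x,z)\in X^{FL}$ and show that $\mathbf x\in\operatorname{proj}_{\mathbf x}(X^{SPR})$.

Fix the setups of $\mathbf x$. Let $K$ be the polyhedron of triples $(y',s',r')$ that, with these setups, belong to $\operatorname{proj}_{\mathbf x}(X^{SPR})$. Proposition 4 with zero prices shows that $K$ is nonempty. Let $c\cdot y'+h\cdot s'+g\cdot r'\ge\beta$ be any inequality valid for $K$. Since $s'$ and $r'$ can be increased freely in $K$, we have $h,g\ge\mathbf 0$.

Let $\hat z$ be the matrix given by Proposition 4 for these prices. Then

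$$c\cdot y+h\cdot s+g\cdot r\ \ge\ \sum_jd_jC_j(z^j)\ \ge\ \sum_jd_jC_j(\hat z^j)\ \ge\ \beta.$$

The first inequality follows from (10), and the second from the optimality of each $\hat z^j$. The third holds because $\hat z$, with equality in (10), defines a point of $K$. So $(y,s,r)$ satisfies every inequality valid for $K$, and hence belongs to $K$. □

The first two equalities are Proposition 6 of [6]. The last is the conjecture stated at the end of its appendix. We finish by deducing the tightness of FL, which is also left open in [6]. Let $\mathcal R$ be the cone of vectors $\mathbf x$ with $s,r\ge\mathbf 0$ and all other entries zero.

**Corollary 6.** *If all demands are positive, then*

$$\operatorname{proj}_{\mathbf x}(X^{FL})=\operatorname{conv}(X^{ULSBW})+\mathcal R.$$

*In particular, every linear objective in $\mathbf x$ with nonnegative coefficients on $s$ and $r$ has the same minimum over $X^{FL}$ as over $X^{ULSBW}$. This equality of minima also holds if (10) is imposed with equations.*

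*Proof.* Given a point of $X^{ULSBW}$, decompose its flow into simple paths and cycles. No cycle passes through node $0$. Let $d_jz_{ij}$ be the flow on the path to $j$ that begins with the arc $(0,i)$. Then (10) holds, and $z^j\in Z_j$ because every arc used has setup 1. The projection is convex and closed under adding $\mathcal R$, which proves the inclusion $\supseteq$.

For the other inclusion, Theorem 5 lets us start from $(\mathbf x,z)\in X^{SPR}$. Consider the three tabulated types of arc in $H$, with the counter omitted. Put $z_{k0}=z_{k,n+1}=0$. Following [10], for $i\le k\le l$ assign the flows

$$z_{ki}-z_{k,i-1}\ \text{ to }\ i\to k',\qquad z_{kk}\ \text{ to }\ k'\to k'',\qquad z_{kl}-z_{k,l+1}\ \text{ to }\ k''\to l+1.$$

These are nonnegative by (11)–(12). Conservation at $k'$ and $k''$ follows by telescoping. The net outflow at node $t$ is $\sum_k(z_{kt}-z_{k,t-1})$, which is $1$ for $t=1$, is $-1$ for $t=n+1$, and is $0$ otherwise.

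The flow is thus a convex combination of paths, each giving an interval plan. By telescoping again, the plans in which $k$ serves $j$ have total weight $z_{kj}$. Each plan satisfies (10) and (13) with equality for its own assignment matrix, so their average satisfies them with equality for $z$. This average has the same $y$ as $\mathbf x$, and none of its other entries is larger. Raising setups as in the proof of Theorem 3, and then adding a vector of $\mathcal R$, gives $\mathbf x$.

Finally, an objective of the stated kind is nonnegative on $\mathcal R$. It also does not increase when $s$ and $r$ are lowered until (10) holds with equality. This proves both statements about minima. □

## 3. Conclusions

Both arguments fix the setups and then supply each demand as cheaply as possible on its own. With binary setups, this gives a shortest path tree, and hence the algorithm and linear program for LS-SL-I. With fractional setups, the least-norm optimal assignments are monotone, and hence the four formulations with linking inequalities (10) have the same projection.

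The tightness in Corollary 6 concerns the relaxation only. As observed in [6], adding the service constraint (5) to SPR can produce fractional optimal solutions. We have not addressed the description of the convex hull of LS-SL-I in its original variables.

## References

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] I. Bárány, J. Edmonds, and L.A. Wolsey. Packing and covering a tree by subtrees. *Combinatorica*, 6(3):221–233, 1986.

[3] N. Brahimi, N. Absi, S. Dauzère-Pérès, and A. Nordli. Single-item dynamic lot-sizing problems: An updated survey. *European Journal of Operational Research*, 263(3):838–863, 2017.

[4] G.D. Eppen and R.K. Martin. Solving multi-item capacitated lot-sizing problems using variable redefinition. *Operations Research*, 35(6):832–848, 1987.

[5] D. Gade and S. Küçükyavuz. A note on "Lot-sizing with fixed charges on stocks: the convex hull". *Discrete Optimization*, 8(2):385–392, 2011.

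[6] D. Gade and S. Küçükyavuz. Formulations for dynamic lot sizing with service levels. Technical report, The Ohio State University, version of May 8, 2012. All statements and numbers cited here refer to this version.

[7] M.X. Goemans. Arborescence polytopes for series-parallel graphs. *Discrete Applied Mathematics*, 51(3):277–289, 1994.

[8] M. Gruson, J.-F. Cordeau, and R. Jans. The impact of service level constraints in deterministic lot sizing with backlogging. *Les Cahiers du GERAD*, G-2016-68, 2016.

[9] J. Krarup and O. Bilde. Plant location, set covering and economic lot size: an $O(mn)$ algorithm for structured problems. In *Optimierung bei graphentheoretischen und ganzzahligen Problemen*. Birkhäuser, 1977.

[10] Y. Pochet and L.A. Wolsey. Lot-size models with backlogging: Strong reformulations and cutting planes. *Mathematical Programming*, 40:317–335, 1988.

[11] M. Van Vyve and F. Ortega. Lot-sizing with fixed charges on stocks: the convex hull. *Discrete Optimization*, 1(2):189–203, 2004.

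[12] L.A. Wolsey. A tight formulation for uncapacitated lot-sizing with stock upper bounds. *Mathematical Programming*, pages 603–609, 2017. doi:10.1007/s10107-016-0999-1.

[13] W.I. Zangwill. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. *Management Science*, 15(9):506–527, 1969.
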